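# Splitting-Based Extended Affinely Adjustable Robust Counterparts: A Short Proof of Strict Improvement

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the strict improvement theorem of Chen and Zhang (2009) for two-stage uncertain linear programs with fixed recourse. The theorem concerns uncertainty sets defined by linear constraints and by bounds on sign-invariant, normalized norms. It says that if some finite positive bound uses a norm other than the infinity norm, then splitting the uncertainties into positive and negative parts strictly improves on affine decision rules for a suitable instance. The original proof compares two dual conic programs. We show that one explicit problem, the minimization of a sum of absolute values, works for all of these norms. The argument uses no duality and gives the exact gap for that problem.

*Subject classifications:* programming: linear, robust.

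## 1. Introduction

Many planning problems allow some decisions to wait until the uncertain data are known. Ben-Tal et al. (2004) modeled such problems by the *adjustable robust counterpart* (ARC). To obtain a tractable model, they required the recourse to be affine in the primitive uncertainties, which gives the *affinely adjustable robust counterpart* (AARC). Chen and Zhang (2009) proposed the splitting-based *extended* AARC (EAARC), in which the recourse is affine in the positive and negative parts of the uncertainties. Chen et al. (2008) used a related rule in stochastic programming.

The main theoretical result of Chen and Zhang (2009) is their Theorem 8: for sign-invariant, normalized norms, splitting can give a strict improvement whenever some finite bound uses a norm other than the infinity norm. Their Theorems 5 and 6 complement it with cases in which splitting gains nothing.

Their proof of Theorem 8 first describes each of the two feasible sets by a dual conic program. It then prescribes the null space of the transposed recourse matrix through three vectors in $\mathbb R^5$. Finally, it eliminates six scalar unknowns to show that a solution of one dual does not lift to the other. The calculation is carried out for norms on $\mathbb R^2$, and the step from the two duals to a linear program with a gap is left implicit. We know of no other proof of the theorem.

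The goal of this paper is to show that none of these steps is needed. Consider minimizing $x$ subject to $y_i\ge|z_i|$ and $\sum_i y_i\le x$, where $z$ ranges over the unit ball of such a norm on $\mathbb R^n$. An affine rule costs at least $n$, which is the largest coordinate sum on the *cube*. A splitting rule costs only the largest coordinate sum on the *ball*. The two numbers agree only if the ball is the cube.

This test problem is not ours. Chen and Zhang (2009, Examples 1 and 2) solve it for the 1-norm as a motivating example, and we use their midpoint bound and their decision rule. Our contribution is the observation that the example has a gap *exactly* when the norm is not the infinity norm, so that it proves the general theorem.

Several other papers are related. Gorissen and den Hertog (2013) study the conservatism of robust reformulations of sums of absolute values. As we recall, Ben-Ameur et al. (2016) use the test problem on 1-norm and 2-norm balls to illustrate a different class of rules. Leclère (2026) uses it on the 1-norm ball, and shows that affine rules fall short of the ARC for some instance on every compact convex set other than a simplex. That result does not decide when splitting helps, because it also applies to the cube, where splitting never does. Thomä et al. (2024) show that the lifted rules of Georghiou et al. (2015) do not improve on affine rules in robust problems. They restrict a lifted rule to a copy of the original set, as we do in Theorem 2.

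The paper proceeds as follows. In §2, we define the counterparts. In §3, we prove the strict improvement theorem and its two complements. In §4, we give two extensions that the main proof does not need. We conclude in §5.

## 2. Extended Affinely Adjustable Robust Counterpart

Consider the uncertain linear system

$$
m^0(x)+M(x)z+By\le 0, \tag{1}
$$

where $x$ is the first-stage decision, $y$ is the recourse, and $z\in\mathbb R^N$ is the vector of primitive uncertainties. The maps $m^0$ and $M$ are affine, and the matrix $B$ is fixed. We write $e^i$ for the $i$th unit vector, $e$ for the all-ones vector, and a prime for transposition. Absolute values and inequalities of vectors are componentwise.

Let $u=(u^0,u^1,\dots,u^\tau)$ with $u^t\in\mathbb R^{K_t}$, where $u^0=z$, $K_0=N$, and the other blocks are auxiliary variables. Block $t$ has a radius $\Omega_t\in(0,\infty]$ and a norm $\|\cdot\|_{(t)}$. As in Chen and Zhang's theorem, each norm is *sign-invariant* and *normalized*:

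$$
\big\|\,|s|\,\big\|=\|s\|\quad\text{for all } s,\qquad \|e^i\|=1\quad\text{for all } i. \tag{2}
$$

Given linear constraints $Gu\le d$, the unsplit and split uncertainty sets are

$$
\begin{aligned}
\Lambda^0&=\{u:\ Gu\le d,\ \ \|u^t\|_{(t)}\le\Omega_t\ \ \forall t\},\\
\Lambda&=\{(v,w)\ge 0:\ G(v-w)\le d,\ \ \|v^t+w^t\|_{(t)}\le\Omega_t\ \ \forall t\}.
\end{aligned}
$$

We assume that $\Lambda^0$ is nonempty and let $\Gamma$ be its projection onto the $z$ space. On $\Lambda$ we put $u=v-w$, so that $z=v^0-w^0$.

For $S\in\{\Gamma,\Lambda^0,\Lambda\}$, define

$$
X(S)=\{x:\ \text{some affine function } y \text{ on } S \text{ satisfies (1) at every point of } S\}.
$$

Thus $X(\Gamma)$ is the feasible set of the AARC, and $X(\Lambda)$ is that of the splitting-based EAARC. The feasible set $X_0$ of the ARC is obtained by allowing an arbitrary function $y$ on $\Gamma$.

We need one classical fact about norms (Bauer et al. 1961), whose proof we include.

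**LEMMA 1.** *Let $\|\cdot\|$ satisfy (2). If $|a|\le|s|$, then $\|a\|\le\|s\|$. Consequently,*

$$
\|s\|_\infty\le\|s\|\le\|e\|\,\|s\|_\infty. \tag{3}
$$

**PROOF.** The vector $a$ lies in the box whose vertices are the sign changes of $s$, and all these vertices have norm $\|s\|$. Convexity gives the first claim. Applying it to $|s_ie^i|\le|s|\le\|s\|_\infty e$ gives (3). $\square$

It follows that

$$
X(\Gamma)\subseteq X(\Lambda^0)\subseteq X(\Lambda)\subseteq X_0. \tag{4}
$$

The first inclusion holds because a rule affine in $z$ is affine in $u$. The second holds because, by Lemma 1, $(v,w)\mapsto v-w$ maps $\Lambda$ into $\Lambda^0$. The third holds because the positive and negative parts of any $u\in\Lambda^0$ form a point of $\Lambda$.

## 3. The Splitting-Based EAARC

We now ask when the middle inclusion in (4) can be strict. We begin with the cases of equality, which are Theorems 5 and 6 of Chen and Zhang (2009). The proof is the primal form of a substitution that they make in the dual.

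**THEOREM 2.** *Suppose that some vector $h$ satisfies $|u|\le h$ for all $u\in\Lambda^0$ and $\|h^t\|_{(t)}\le\Omega_t$ for all $t$. Then $X(\Lambda)=X(\Lambda^0)$ for every system (1). In particular, this holds if $\Lambda^0$ is bounded and every block with finite radius has the infinity norm.*

**PROOF.** The affine map $u\mapsto(v,w)=\big((h+u)/2,\,(h-u)/2\big)$ sends $\Lambda^0$ into $\Lambda$ and satisfies $v-w=u$. Composing a feasible rule on $\Lambda$ with this map gives a feasible rule on $\Lambda^0$, and (4) gives the reverse inclusion. For the last claim, take $h^t=\Omega_te$ if $\Omega_t$ is finite, and a large multiple of $e$ otherwise. $\square$

The next result is Theorem 8 of Chen and Zhang (2009).¹ Their theorem asserts that an instance with a strict improvement exists, and their construction identifies $z$ with the block in question, so that $N=K_t$. We allow any $N\ge K_t$, which is no restriction when $t=0$. The remaining values of $N$ are settled in §4.

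**THEOREM 3.** *Let the radii and the norms satisfying (2) be given. Suppose that $\Omega_t<\infty$ and $\|\cdot\|_{(t)}\ne\|\cdot\|_\infty$ for some $t$, and let $N\ge K_t$. Then there are linear constraints $Gu\le d$ and a system (1) for which*

$$
X(\Gamma)\subseteq X(\Lambda^0)\subsetneq X(\Lambda).
$$

**PROOF.** Write $n=K_t$, $\Omega=\Omega_t$, and $\|\cdot\|=\|\cdot\|_{(t)}$. Let the linear constraints set all blocks other than $z$ and $u^t$ to zero. If $t\ne0$, let them also require $z=(\varepsilon u^t,0)$, with $\varepsilon>0$ so small that $\|u^t\|\le\Omega$ implies $\|z\|_{(0)}\le\Omega_0$. Then $\Lambda^0$ is a linear copy of the ball $\|u^t\|\le\Omega$, and $u^t$ is a linear function of $z$. Hence

$$
-y\le u^t\le y,\qquad e'y\le x \tag{5}
$$

is a system of the form (1). Let $s^*$ maximize $e's$ over the ball $\|s\|\le\Omega$.

On $\Lambda$, the rule $y=v^t+w^t$ satisfies $|v^t-w^t|\le y$ and $\|y\|\le\Omega$. Therefore $e's^*\in X(\Lambda)$.

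On $\Lambda^0$, any affine rule $y(u^t)$ that satisfies (5) has

$$
y_i(0)=\tfrac12\,y_i(\Omega e^i)+\tfrac12\,y_i(-\Omega e^i)\ge\Omega,\qquad i=1,\dots,n.
$$

Therefore every $x\in X(\Lambda^0)$ is at least $n\Omega$.

Finally, (3) gives $s^*\le\Omega e$. It also gives $\|e\|>1$, because the norm is not the infinity norm. Thus $s^*\ne\Omega e$, and so $e's^*<n\Omega$. $\square$

In this instance $\Lambda^0$ is bounded, and the point $u=0$ satisfies the Slater condition that Chen and Zhang assume. Further linear constraints may be added without changing the proof, as long as they retain the points with $u^t=\pm\Omega e^i$.

The bounds in the proof are exact for the instance constructed there. The constant rule $y=\Omega e$ satisfies (5) with $x=n\Omega$, and the scenario $u^t=s^*$ forces $x\ge e's^*$ under any rule. Writing $\|\cdot\|^*$ for the dual norm, we obtain

$$
X(\Gamma)=X(\Lambda^0)=[\,n\Omega,\infty),\qquad X(\Lambda)=X_0=[\,\Omega\|e\|^*,\infty).
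$$

**EXAMPLE 1.** For the $p$-norm, $\|e\|^*=n^{1-1/p}$. The least feasible $x$ in the AARC is therefore $n^{1/p}$ times that in the EAARC. The case $p=1$ is Chen and Zhang's example, and the gap closes at $p=\infty$.

**EXAMPLE 2.** On $\mathbb R^3$, let $\|s\|=\max\{\|s\|_\infty,\|s\|_1/2\}$. This norm equals the infinity norm on every coordinate plane, so a two-dimensional construction cannot be applied simply by selecting two coordinates. System (5) gives the value $3\Omega$ for the AARC and $2\Omega$ for the EAARC.

## 4. Extensions

We first show that two primitive uncertainties suffice, however large the block $u^t$ is.

**THEOREM 4.** *Theorem 3 holds with $N\ge2$ in place of $N\ge K_t$, and the system can be chosen to have two recourse variables and five constraints.*

**PROOF.** Keep the notation $n$, $\Omega$, and $\|\cdot\|$, and let $f^k=e^1+\dots+e^k$. Because $\|f^1\|=1<\|f^n\|$, there is a $k$ with $\|f^k\|\le1<\|f^{k+1}\|$. Define a nonnegative $2\times n$ matrix $T$ by

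$$
Ts=\big((s_1+\dots+s_k)/k,\ s_{k+1}\big).
$$

Choose the linear constraints as before, but with $z=(\varepsilon Tu^t,0)$ if $t\ne0$. Then $Tu^t$ is a linear function of $z$, and we take the system

$$
-y\le Tu^t\le y,\qquad y_1+y_2\le x.
$$

The rule $y=T(v^t+w^t)$ shows that $\rho=\max\{e'Ts:\|s\|\le\Omega\}$ belongs to $X(\Lambda)$. For a feasible affine rule on $\Lambda^0$, averaging over $u^t=\pm\Omega f^k$ gives $y_1(0)\ge\Omega$, and averaging over $u^t=\pm\Omega e^{k+1}$ gives $y_2(0)\ge\Omega$. Thus every $x\in X(\Lambda^0)$ is at least $2\Omega$.

If $\|s\|\le\Omega$, then $s\le\Omega e$. Moreover, $s_1,\dots,s_{k+1}$ cannot all equal $\Omega$, because Lemma 1 would then give $\|s\|\ge\Omega\|f^{k+1}\|>\Omega$. Hence $\rho<2\Omega$. $\square$

For bounded $\Lambda^0$, the condition $N\ge2$ is necessary. If $N=1$, then $\Gamma$ is a compact interval, and interpolating between feasible recourse decisions at its endpoints gives $X(\Gamma)=X_0$. This is the familiar argument for simplices (Bertsimas and Goyal 2012).

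So far we have chosen the linear constraints ourselves. For a given symmetric set with one norm bound, the same reasoning shows that splitting can help exactly when the bounding box of the set is not contained in the ball.

**THEOREM 5.** *Let $\tau=0$, and let $\Gamma=\{z: Gz\le d,\ \|z\|\le\Omega\}$ be nonempty with $\Omega<\infty$ and $\Gamma=-\Gamma$. Put $h_i=\max_{z\in\Gamma}|z_i|$. Then $X(\Gamma)\ne X(\Lambda)$ for some system (1) if and only if $\|h\|>\Omega$.*

**PROOF.** Here $\Lambda^0=\Gamma$. If $\|h\|\le\Omega$, apply Theorem 2.

Otherwise, separate $h$ from the ball by a vector $a$, so that $a'h>\rho:=\max\{a's:\|s\|\le\Omega\}$. Replacing $a$ by $|a|$ leaves $\rho$ unchanged and does not decrease $a'h$, so we may assume $a\ge0$. Take the system $-y\le z\le y$, $a'y\le x$. The rule $y=v+w$ gives $\rho\in X(\Lambda)$.

For a feasible affine rule on $\Gamma$, averaging over two opposite points of $\Gamma$ with $|z_i|=h_i$ gives $y_i(0)\ge h_i$. Because $0\in\Gamma$, every $x\in X(\Gamma)$ satisfies $x\ge a'h>\rho$. $\square$

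For example, let $N\ge2$ and intersect the linear constraints $-e\le z\le e$ with a Euclidean ball of radius $\Omega$. Then splitting helps for some system if and only if $\Omega<\sqrt N$.

## 5. Conclusion

In this paper, we proved the strict improvement theorem of Chen and Zhang (2009) directly from the definitions. The proof evaluates an affine rule at the midpoint of opposite scenarios and uses the fact that, under (2), only the infinity norm has the all-ones vector in its unit ball. The same reasoning gives an exact criterion for symmetric sets with one norm bound. We have not treated given asymmetric sets, and it would be useful to have an equally simple test for them.

## Endnote

1. The first sentence of their Theorem 8, as printed, interchanges $\Lambda$ and $\Lambda^0$. The printed direction is impossible by (4). We prove the direction required by the second sentence of that theorem and stated in the discussion before their Theorem 5.

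## References

Bauer, F. L., J. Stoer, C. Witzgall. 1961. Absolute and monotonic norms. *Numer. Math.* **3** 257–264.

Ben-Ameur, W., G. Wang, A. Ouorou, M. Żotkiewicz. 2016. Multipolar robust optimization. arXiv:1604.01813.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134** 491–531.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Oper. Res.* **57**(6) 1469–1482.

Chen, X., M. Sim, P. Sun, J. Zhang. 2008. A linear decision-based approximation approach to stochastic programming. *Oper. Res.* **56**(2) 344–357.

Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Math. Programming* **152** 301–338.

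Gorissen, B. L., D. den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* **227**(1) 30–43.

Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Thomä, S., M. Schiffer, W. Wiesemann. 2024. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295.
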